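\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Exact Tractability Boundary for Logit Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logit fixed points describe quantal response equilibria, entropy-regularized multi-agent learning, and mean-field inference. Let $\Lambda$ bound the tangent norm of the interaction, inverse temperature included. Wang recently showed that for $\Lambda<2$ the fixed point is unique and attracts every trajectory. We determine what can be achieved at every larger $\Lambda$.

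Measure the error of a state by the sup-norm change in payoffs that makes it an exact fixed point, and put
\[
 h(\Lambda)=\tfrac{\Lambda}{2}\sqrt{1-2/\Lambda}-\artanh\sqrt{1-2/\Lambda}.
\]
For systems with arbitrarily many populations and actions, error $\delta$ is attainable in polynomial time if $\delta>h(\Lambda)$, and attaining it is PPAD-complete if $0<\delta<h(\Lambda)$. The same curve gives the smallest payoff correction that makes all systems of norm below $\Lambda$ globally stable. We also show that for every $\Lambda>2$, high-precision computation is CLS-complete for symmetric systems with top tangent eigenvalue at most $\Lambda$, and global stability is undecidable for uncorrected systems of norm at most $\Lambda$.
\end{abstract}

\section{Introduction}

\subsection{Softmax feedback beyond the spectral threshold}

Several populations each choose a distribution over finitely many actions. Payoffs depend affinely on all the distributions, and each population responds to its payoffs through a softmax. The self-consistent states solve
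\begin{equation}\label{eq:fp}
 x=F(x):=\sigma(Wx+b),
\end{equation}
where $\sigma$ acts blockwise and the inverse temperatures are absorbed into $W$ and $b$. This equation defines the logit equilibria of a polymatrix game \cite{MP}. For symmetric $W$ it is the mean-field equation of a pairwise graphical model.

Wang \cite{Wang} proved that $F$ is a contraction when $W$ has norm below $2$ on the tangent space. For symmetric $W$, a top tangent eigenvalue below $2$ suffices for uniqueness. These conditions limit how strongly agents may react to payoffs, and every nontrivial interaction violates the norm condition at low enough temperature. This paper is about that remaining range.

\subsection{From a certificate to a boundary}

Three questions guide the paper.

\medskip\noindent\textbf{Question 1: Better certificates.}
Can a finer test recognize the globally stable systems, at least slightly above $2$?

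\medskip\noindent\textbf{Question 2: Better algorithms.}
When the natural dynamics fail, can another method find a fixed point efficiently?

\medskip\noindent\textbf{Question 3: The cost of predictability.}
If not, how much must the payoffs be changed to restore a unique, stable and computable outcome?

\medskip\noindent
The first answer is no. The second is no under standard complexity assumptions. The third has a closed-form answer at every temperature.

\subsection{The two-action model and the remaining gap}

The example that makes the constant $2$ sharp in \cite{Wang} is
\begin{equation}\label{eq:cw}
 m=\tanh\bigl(\tfrac\Lambda2m+e\bigr)
\end{equation}
with $e=0$. It has three solutions when $\Lambda>2$. All three are easy to find, so the example is no obstacle to better tests or algorithms.

General methods leave a wide gap. Adding a quadratic regularizer restores uniqueness at the cost of changing payoffs by $(\Lambda-2)/2$. In the other direction, hardness of approximate Nash equilibrium \cite{Rub,DFHM} carries over to logit equilibrium when the temperature is sufficiently low. Neither fact locates the onset of hardness or the best attainable error.

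\subsection{Our answer: the spinodal curve}

Define
\begin{equation}\label{eq:h}
 h(\Lambda)=\max_{0\le t<1}\Bigl(\frac\Lambda2t-\artanh t\Bigr).
\end{equation}
This is zero for $\Lambda\le2$. For $\Lambda>2$ the maximizer is $t=\sqrt{1-2/\Lambda}$, and $h(2+\varepsilon)\sim\varepsilon^{3/2}/(3\sqrt2)$ as $\varepsilon\to0$. In statistical physics $h$ is the \emph{spinodal field} of the Curie--Weiss model: the value of $|e|$ at which \eqref{eq:cw} loses its metastable solution.

We prove that this one-dimensional quantity is the exact limit of efficient computation for the whole class \eqref{eq:fp}. A correction of size $h(\Lambda)$ suffices to stabilize systems with any number of actions. Under any smaller tolerance, two-action players can amplify a bit reliably enough to encode every problem in PPAD.

\subsection{Contributions and organization}

\paragraph{An exact approximation threshold.}
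Theorem~\ref{thm:main}, our main result, shows that $\delta=h(\Lambda)$ separates polynomial time from PPAD-completeness.

\paragraph{An optimal stabilizing correction.}
Theorem~\ref{thm:stab} gives a decentralized response rule that achieves global stability with the least possible change of payoffs.

\paragraph{Two more transitions at the constant two.}
Theorem~\ref{thm:cls} gives CLS-completeness just above the symmetric threshold. Theorem~\ref{thm:undec} gives undecidability of global stability just above the norm threshold.

\medskip
Sections~\ref{sec:set} and~\ref{sec:res} contain the definitions and statements. Section~\ref{sec:why} explains the arguments, and Section~\ref{sec:rel} describes earlier work. The proofs are in the appendices.

\section{Settings}\label{sec:set}

\subsection{Product-simplex logit systems}

Let $\X=\Delta_1\times\dots\times\Delta_N$ be a product of probability simplices. Its tangent space $\T$ consists of the vectors that sum to zero in each block, and $\Pi$ is the orthogonal projection onto $\T$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and
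\[
 \|W\|_\T=\|\Pi W\Pi\|,\qquad
 \mu(W)=\max_{v\in\T,\ |v|=1}\langle v,Wv\rangle\le\|W\|_\T.
\]
As in \cite{Wang}, the diagonal blocks $W^{aa}$ may be nonzero. The two dynamics are \emph{Picard iteration} $x^{k+1}=F(x^k)$ and \emph{logit adjustment} $\dot x=F(x)-x$. A fixed point is \emph{globally stable} if it is Lyapunov stable and attracts every trajectory.

\subsection{Approximate solutions}

A score vector $z$ is a \emph{$\delta$-solution} if
\[
 \|z-W\sigma(z)-b\|_\infty\le\delta .
\]
In that case $\sigma(z)$ is an exact fixed point for a bias $b'$ with $\|b'-b\|_\infty\le\delta$. Every exact fixed point for such a bias arises in this way. Inputs to algorithms are rational numbers written in binary.

\subsection{Two-action systems}

For $J\in\mathbb R^{N\times N}$ and $c\in\mathbb R^N$, set
\[
 W^{aa'}=J_{aa'}\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad b^a=c_a(1,-1)^\top,\qquad m_a=x_1^a-x_2^a .
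\]
Then $F$ becomes $m\mapsto\tanh(Jm+c)$, and $W$ acts on $\T$ as $2J$. We call $(Jm+c)_a$ the \emph{field} of player $a$. The state of any $\delta$-solution satisfies
\begin{equation}\label{eq:bin}
 |\artanh m_a-(Jm+c)_a|\le\delta\qquad\text{for all }a.
\end{equation}

\subsection{The convexification lemma}

Negative entropy is $2$-strongly convex on a simplex. The following lemma raises $2$ to any $\Lambda$ while changing each partial derivative by at most $h(\Lambda)$.

\begin{lemma}[Convexification of entropy]\label{lem:cvx}
For every $\Lambda\ge2$ there is an explicit nondecreasing $\Lambda$-Lipschitz function $\tau:[0,1]\to[-h(\Lambda),h(\Lambda)]$ such that
\[
 R(x)=\sum_i\Bigl(x_i\log x_i+\int_0^{x_i}\tau(s)\,ds\Bigr)
\]
is $\Lambda$-strongly convex on every product of simplices.
\end{lemma}

Define the \emph{corrected response} $\tilde\sigma(z)=\argmin_{x\in\X}\{R(x)-\langle z,x\rangle\}$. The minimizer is interior, and its optimality condition is
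\begin{equation}\label{eq:toll}
 x=\sigma\bigl(z-\tau(x)\bigr),
\end{equation}
with $\tau$ applied to each coordinate. Thus each action pays a bounded toll that depends only on its own probability.

\section{Main results}\label{sec:res}

\subsection{Arbitrary interactions: the exact boundary}

\begin{theorem}[Tractability boundary]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Given $W$, $b$, $\Lambda\ge\max\{2,\mu(W)\}$ and $\zeta\in(0,1)$, one can compute an $(h(\Lambda)+\zeta)$-solution in time polynomial in the input length and $\log(1/\zeta)$.
\item[(ii)] Fix rationals $\Lambda>2$ and $0<\delta<h(\Lambda)$. Finding a $\delta$-solution of a system with $\|W\|_\T\le\Lambda$ is PPAD-complete. Hardness holds for two-action polymatrix games with bounded degree, bounded entries and $W^{aa}=0$.
\end{enumerate}
\end{theorem}

The algorithm needs only the one-sided bound on $\mu(W)$, while the hard instances satisfy the two-sided bound. For rational $\Lambda>2$, the number $h(\Lambda)$ is transcendental by Lindemann's theorem. So every pair of positive rationals $(\Lambda,\delta)$ falls on one side of the boundary.

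\subsection{The least correction that restores stability}

\begin{theorem}[Optimal stabilization]\label{thm:stab}
Let $\Lambda\ge2$ and $\tilde F(x)=\tilde\sigma(Wx+b)$.
\begin{enumerate}
\item[(i)] If $\mu(W)<\Lambda$, then $\tilde F$ has a unique fixed point. It is globally stable for $\dot x=\tilde F(x)-x$, and convergence is exponential. If $\|W\|_\T<\Lambda$, then $\tilde F$ is a contraction with factor $\|W\|_\T/\Lambda$.
\item[(ii)] If $0\le\delta<h(\Lambda)$, some two-action system with $\|W\|_\T<\Lambda$ has two disjoint closed intervals that are invariant for both dynamics under every time-dependent payoff correction of sup norm at most $\delta$.
\end{enumerate}
\end{theorem}

At $\Lambda=2$ the toll is zero, and (i) contains the contraction theorem of \cite{Wang}.

\subsection{Symmetric interactions}

If $\mu(W)\le2$, Theorem~\ref{thm:main}(i) reaches any accuracy in polynomial time. Having a potential does not extend this range.

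\begin{theorem}[Symmetric threshold]\label{thm:cls}
Fix a rational $\Lambda>2$. Given $W=W^\top$ with $\mu(W)\le\Lambda$, a bias $b$, and $\delta>0$, finding a $\delta$-solution is CLS-complete.
\end{theorem}

\subsection{No complete stability test above two}

\begin{theorem}[Threshold of decidability]\label{thm:undec}
Fix a rational $\Lambda>2$. There are an integer $N$ and an algorithm that turns a Turing machine into a rational interaction $W$ on $N$ two-action populations, with $\|W\|_\T\le\Lambda$, such that the systems $(\beta W,0)$ have the following properties under both dynamics.
\begin{enumerate}
\item[(i)] For $0<\beta\le1$ the uniform state is the only fixed point. For $\beta<1$ it is locally exponentially stable.
\item[(ii)] If the machine does not halt, the uniform state is globally stable for all $0<\beta\le1$.
\item[(iii)] If the machine halts, there is $\beta_0<1$ such that, for each $\beta\in[\beta_0,1]$, all trajectories from some nonempty open set stay at positive distance from the uniform state.
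\end{enumerate}
\end{theorem}

Every system of norm below $2$ is globally stable, and global stability is undecidable at norm $2+\varepsilon$. It is also undecidable whether a temperature range with a unique, linearly stable fixed point is globally stable throughout.

\begin{table}[h]
\centering
\caption{The two sides of the constant two. The second row refers to symmetric $W$ with $\mu(W)\le\Lambda$, and the others to $\|W\|_\T\le\Lambda$.}
\begin{tabular}{lll}
\toprule
Problem & $\Lambda<2$ & $\Lambda>2$\\
\midrule
fixed point, constant error $\delta$ & polynomial & polynomial above $h(\Lambda)$, PPAD-complete below\\
symmetric, $\delta$ in the input & polynomial & CLS-complete\\
global stability & always holds & undecidable\\
\bottomrule
\end{tabular}
\end{table}

\section{Why the boundary is the spinodal: technical overview}\label{sec:why}

With two actions of probabilities $s$ and $1-s$, negative entropy has second derivative $1/(s(1-s))$. Strong convexity with constant $\Lambda$ requires $2\Lambda$. The shortfall is confined to an interval around $1/2$, and its integral is $4h(\Lambda)$. Two tolls, each ranging over $[-h(\Lambda),h(\Lambda)]$, supply exactly this amount.

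There is no slack left for additional actions. Our only freedom is how to divide the missing curvature between the likelier and the less likely action. We give an action of probability at most $1/2$ just enough to reach curvature $\Lambda$. Then at most one coordinate has a deficit. A superadditivity inequality shows that several rare actions cover this deficit at least as well as a single rare action of the same total mass.

For hardness, let $\delta<h(\Lambda)$. Some $t>0$ and some gain $a<\Lambda/2$ satisfy $at-\delta>\artanh t$. A group of players with average at least $t$ therefore forces a second group above $t$, whatever the errors are. A link of gain $a$ from $n$ players to $n'$ players has operator norm $a\sqrt{n'/n}$. The gap between $a$ and $\Lambda/2$, however small, lets a large group drive a slightly larger one. After many such steps the group can drive a small group with very high gain at no extra cost in norm. High gain is all that logic gates require.

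The last two theorems use the fact that linear feedback of norm $2$ cancels the curvature of entropy at the uniform state. Arbitrarily weak extra interactions then control the behavior near that state. In Theorem~\ref{thm:cls} they encode a quadratic program. In Theorem~\ref{thm:undec} they encode oscillators that sweep a box of frequencies, which grows as the state approaches the fixed point. Simultaneous resonance occurs only near an integer zero of a given polynomial, and it pushes the state outward.

\section{Related work}\label{sec:rel}

\subsection{High-temperature certificates}

Our starting point is \cite{Wang}. Uniqueness of quantal response equilibrium has also been studied through monotonicity \cite{Melo}. The Lyapunov function in Theorem~\ref{thm:stab} is that of Hofbauer and Sandholm \cite{HS}. Our algorithm combines standard forward--backward splitting with the ellipsoid method for contractions \cite{HKS}. The new ingredient on this side is Lemma~\ref{lem:cvx}.

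Sampling has its own computational transitions, both at tree uniqueness \cite{Weitz,Sly} and under spectral conditions \cite{EKZ,GKK}; see \cite{GSZ} for a recent spectral criterion. Those results concern Gibbs measures and do not address \eqref{eq:fp}.

\subsection{Complexity of equilibria}

Rubinstein \cite{Rub} proved constant inapproximability for polymatrix Nash equilibria. The closest work to Theorem~\ref{thm:main} is by Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM}. They introduced the \textsc{Pure-Circuit} problem, from which we reduce, and found the tight constant $1/3$ for well-supported equilibria of two-action polymatrix games with normalized payoffs. Other smoothed equilibria are studied in \cite{DGHS}. We know of no earlier tight threshold for logit equilibria at positive temperature. Carrying a bit on a bundle of unreliable units goes back to von Neumann \cite{vN}. Theorem~\ref{thm:cls} builds on \cite{FGHS1,FGHS2}.

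\subsection{Undecidability of stability}

Stability is undecidable for saturated linear systems \cite{BBKT} and for polynomial vector fields \cite{Korda,SLL}. Reachability is undecidable for replicator dynamics \cite{AFP}. As in \cite{Korda}, our construction has a radial variable that accumulates the output of a computation. Ours must also tolerate the higher-order terms of softmax and respect a norm bound. The contribution of Theorem~\ref{thm:undec} is the exact spectral location of the transition.

\section{Conclusion}

The spectral threshold $2$ is the endpoint of a curve that classifies logit systems at all temperatures. Above the curve, a fixed local toll gives a unique, globally stable and efficiently computable outcome. Below it, approximation is PPAD-complete. In particular, no efficient method computes arbitrarily accurate fixed points on a larger spectral ball than the one of radius $2$, unless all of PPAD is tractable.

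\begin{thebibliography}{99}\small
\bibitem{AFP} G.~Andrade, R.~Frongillo, G.~Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871.
\bibitem{BBKT} V.~Blondel, O.~Bournez, P.~Koiran, J.~Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. \emph{J. Comput. System Sci.}, 2001.
\bibitem{DGHS} C.~Daskalakis, N.~Golowich, N.~Haghtalab, A.~Shetty. Smooth Nash equilibria: algorithms and complexity. arXiv:2309.12226.
\bibitem{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender, T.~Melissourgos. Pure-Circuit: tight inapproximability for PPAD. \emph{J. ACM}, 2024.
\bibitem{EKZ} R.~Eldan, F.~Koehler, O.~Zeitouni. A spectral condition for spectral gap. \emph{Probab. Theory Related Fields}, 2022.
\bibitem{FGHS1} J.~Fearnley, P.~Goldberg, A.~Hollender, R.~Savani. The complexity of gradient descent: $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. \emph{J. ACM}, 2023.
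\bibitem{FGHS2} J.~Fearnley, P.~Goldberg, A.~Hollender, R.~Savani. The complexity of computing KKT solutions of quadratic programs. STOC 2024.
\bibitem{GKK} A.~Galanis, A.~Kalavasis, A.~V.~Kandiros. On sampling from Ising models with spectral constraints. RANDOM 2024.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{GSZ} H.~Guo, D.~Spielman, X.~Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639.
\bibitem{HS} J.~Hofbauer, W.~Sandholm. Evolution in games with randomly disturbed payoffs. \emph{J. Econom. Theory}, 2007.
\bibitem{HKS} Z.~Huang, L.~Khachiyan, K.~Sikorski. Approximating fixed points of weakly contracting mappings. \emph{J. Complexity}, 1999.
\bibitem{Korda} M.~Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058.
\bibitem{Mat} Yu.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
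\bibitem{MP} R.~McKelvey, T.~Palfrey. Quantal response equilibria for normal form games. \emph{Games Econom. Behav.}, 1995.
\bibitem{Melo} E.~Melo. On the uniqueness of quantal response equilibria and its application to network games. \emph{Econom. Theory}, 2022.
\bibitem{Pap} C.~Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{J. Comput. System Sci.}, 1994.
\bibitem{Rub} A.~Rubinstein. Inapproximability of Nash equilibrium. \emph{SIAM J. Comput.}, 2018.
\bibitem{SLL} I.~Shevchenko, J.~Liu, X.~Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434.
\bibitem{Sly} A.~Sly. Computational transition at the uniqueness threshold. FOCS 2010.
\bibitem{vN} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 1956.
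\bibitem{Wang} T.~Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651.
\bibitem{Weitz} D.~Weitz. Counting independent sets up to the tree threshold. STOC 2006.
\end{thebibliography}

\appendix

\paragraph{Appendix roadmap.}
Appendix~\ref{app:cvx} proves Lemma~\ref{lem:cvx} and Theorem~\ref{thm:stab}. Appendices~\ref{app:main}, \ref{app:cls} and~\ref{app:undec} prove Theorems~\ref{thm:main}, \ref{thm:cls} and~\ref{thm:undec}. Appendix~\ref{app:sharp} records the limits of the results. Auxiliary notation is local to each appendix.

\section{Convexification and stabilization}\label{app:cvx}

\begin{proof}[Proof of Lemma~\ref{lem:cvx}]
On $(0,1)$ define
\[
 a(s)=\begin{cases}(1/s-\Lambda)_+,&s\le1/2,\\ \max\{1/s-\Lambda,\,-a(1-s)\},&s>1/2,\end{cases}
 \qquad k(s)=a(s)+\Lambda-\frac1s .
\]
Both functions are continuous, and $0\le k\le\Lambda$. We claim that
\[
 k(s)+k(1-s)=\Bigl(2\Lambda-\frac1{s(1-s)}\Bigr)_+ .
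\]
By symmetry assume $s\ge1/2$. If $1/(1-s)\le\Lambda$, the two terms are $\Lambda-1/s$ and $\Lambda-1/(1-s)$. Otherwise $k(1-s)=0$ and $k(s)=(2\Lambda-1/s-1/(1-s))_+$. This proves the claim. Substituting $s=(1+m)/2$ and $t=\sqrt{1-2/\Lambda}$ gives
\[
 \int_0^1k=\frac14\int_{-t}^t\Bigl(2\Lambda-\frac4{1-m^2}\Bigr)dm=2h(\Lambda).
\]
So $\tau(s)=-h(\Lambda)+\int_0^sk$ has the stated range, monotonicity and Lipschitz constant. It is piecewise elementary.

It suffices to prove strong convexity in the interior of one simplex. There
\[
 \langle v,\nabla^2R(x)v\rangle=\Lambda|v|^2+\sum_ia(x_i)v_i^2,
\]
so we must show that the last sum is nonnegative when $\sum_iv_i=0$. This is clear if all $a(x_i)\ge0$. Suppose $a(x_1)<0$, and put $r=1-x_1$. Then $x_1>1/2$ and $a(r)\ge-a(x_1)>0$, so $r<1/\Lambda$. Every other coordinate is at most $r$. Hence
\[
 \sum_{i\ne1}\frac1{a(x_i)}=\sum_{i\ne1}\frac{x_i}{1-\Lambda x_i}\le\frac r{1-\Lambda r}=\frac1{a(r)} .
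\]
By Cauchy--Schwarz,
\[
 \sum_{i\ne1}a(x_i)v_i^2\ge a(r)\Bigl(\sum_{i\ne1}v_i\Bigr)^2=a(r)v_1^2\ge-a(x_1)v_1^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
(i) If $p=\tilde\sigma(z)$, then $\nabla R(p)-z\perp\T$. With $p'=\tilde\sigma(z')$, strong convexity gives
\[
 \Lambda|p-p'|^2\le\langle z-z',p-p'\rangle .
\]
Thus $|p-p'|\le|\Pi(z-z')|/\Lambda$, which proves the contraction claim. A fixed point exists by Brouwer's theorem. The difference $d$ of two fixed points satisfies $\Lambda|d|^2\le\langle Wd,d\rangle$, so $d=0$ when $\mu(W)<\Lambda$.

For the flow, write $p=\tilde F(x)$ and $d=p-x=\dot x$, and set
\[
 V(x)=R(x)-R(p)-\langle Wx+b,x-p\rangle\ge\tfrac\Lambda2|d|^2 .
\]
Trajectories are interior at positive times. The quantity $S=\langle\nabla R(x)-\nabla R(p),x-p\rangle$ satisfies $S\ge\Lambda|d|^2$ and $S\ge V$. By the envelope theorem,
\[
 \dot V=-S+\langle Wd,d\rangle\le-\bigl(1-\mu(W)_+/\Lambda\bigr)V .
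\]
So the speed $|d|$ decays exponentially, and the trajectory converges exponentially to the fixed point. Its length is $O(\sqrt{V(x(0))})$. Since $V$ is continuous and vanishes at the fixed point, Lyapunov stability follows.

(ii) By \eqref{eq:h} there are rationals $t\in(0,1)$ and $a\in(0,\Lambda/2)$ with
\begin{equation}\label{eq:at}
 at-\delta>\artanh t .
\end{equation}
Take one population with $J=a$ and $c=0$. For $|e|\le\delta$, the map $m\mapsto\tanh(am+e)$ sends each of $[t,1]$ and $[-1,-t]$ into itself. Both intervals are therefore invariant for both dynamics.
\end{proof}

\section{Proof of the tractability boundary}\label{app:main}

\subsection{The algorithm}

Apply Lemma~\ref{lem:cvx} with $\Lambda'=\Lambda+\zeta$. By \eqref{eq:h}, $h(\Lambda')\le h(\Lambda)+\zeta/2$. Let $x^\star$ be the fixed point of $\tilde F$, and put $z(x)=Wx+b-\tau(x)$. By \eqref{eq:toll}, $\sigma(z(x^\star))=x^\star$, so $z(x^\star)$ is an $h(\Lambda')$-solution. The residual of $z(x)$ is Lipschitz in $x$, with a constant of polynomial bit length. It therefore suffices to compute polynomially many bits of $x^\star$.

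The function $R_0=R-\frac{\Lambda'}2|\cdot|^2$ is convex on $\X$. The matrix $B=\Lambda'I-W$ satisfies $\langle Bv,v\rangle\ge\zeta|v|^2$ on $\T$. Take a rational $L\ge\|B\|+1$ and put $\alpha=\zeta/L^2$. On the affine hull of $\X$ define
\[
 P(x)=\argmin_{y\in\X}\Bigl\{\alpha R_0(y)+\tfrac12|y-x+\alpha(Bx-b)|^2\Bigr\}.
\]
Then $P(x^\star)=x^\star$. Proximal maps are nonexpansive, and $|(I-\alpha B)v|^2\le(1-\zeta^2/L^2)|v|^2$ on $\T$. So $P$ is a contraction with factor $q=(1-\zeta^2/L^2)^{1/2}$. It can be evaluated to any precision in polynomial time by strongly convex minimization \cite{GLS}.

For $d=P(x)-x$, contraction gives
\[
 (1-q)|x-x^\star|\le|d|\le2|x-x^\star|,\qquad
 \langle d,x^\star-x\rangle\ge(1-q)|x-x^\star|^2 .
\]
Run the ellipsoid method with a tolerance $\rho$. If $|d|\le2\rho$ at the current center $x$, then $x$ is within $2\rho/(1-q)$ of $x^\star$, and we return its projection onto $\X$. If $|d|\ge\rho$, then $\langle d/|d|,x^\star-x\rangle\ge(1-q)\rho/4$. A sufficiently precise value of $d$ then gives a cut that retains the ball of radius $(1-q)\rho/8$ around $x^\star$. By the volume bound, the number of cuts is polynomial in the dimension and $\log(1/((1-q)\rho))$. This proves part (i).

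\subsection{Membership in PPAD}

The map $F$ can be evaluated to any precision in polynomial time, and its Lipschitz constant has polynomial bit length. Finding $x$ with exponentially small $\|x-F(x)\|_\infty$ is thus an approximate Brouwer problem, which lies in PPAD \cite{Pap}. The score $z=Wx+b$ has residual
\begin{equation}\label{eq:res}
 z-W\sigma(z)-b=W(x-F(x)),
\end{equation}
so it is a $\delta$-solution. The argument also applies when $\delta$ is part of the input.

\subsection{Hardness}

An instance of \textsc{Pure-Circuit} is a set of nodes, each the output of exactly one gate. Cycles are allowed. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to these rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
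\end{itemize}
Finding a solution is PPAD-complete \cite{DFHM}.

We may assume that each node is used as an input at most once. Otherwise grow a tree of PURIFY gates from the node and give each use its own leaf. A Boolean value is copied to all leaves, and a satisfied gate stays satisfied when an input is replaced by $\bot$. So solutions of the new instance restrict to solutions of the old one.

\paragraph{Step 1: constants.}
Choose $a,t$ as in \eqref{eq:at} and an integer $K\ge\max\{4at,(\delta+1)/t\}$. Then choose integers $n_0<n_1<n_2$, in this order, so that
\begin{equation}\label{eq:sizes}
 a\sqrt{1+1/n_0}\le\frac\Lambda2,\qquad K\sqrt{2n_0/n_1}\le\frac\Lambda2,\qquad K\sqrt{n_1/n_2}\le\frac\Lambda2 .
\end{equation}
These constants depend only on $\Lambda$ and $\delta$.

\paragraph{Step 2: the game.}
Each node $u$ receives a chain of layers of two-action players, of sizes $n_0,n_0+1,\dots,n_2$, followed by a \emph{reader} layer of size $n_1$. Let $s_u$ be the average of $m$ over the reader layer. The fields are as follows.
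\begin{itemize}
\item In a chain layer other than the first, the field is $a$ times the average of the preceding layer.
\item In the reader layer, the field is $K$ times the average of the last chain layer.
\item For a NOR gate with inputs $u,v$, the first layer of the output has field $-K(s_u+s_v+\frac34)$.
\item For a PURIFY gate with input $u$, the first layers of the two outputs have fields $K(s_u+\frac14)$ and $K(s_u-\frac14)$.
\end{itemize}
The game has linear size, bounded degree, bounded entries and no self-interaction.

\paragraph{Step 3: the norm.}
The matrix $J$ has one constant block for each link between consecutive layers and one for each gate. Different blocks share no row and no column, so $\|J\|$ is the largest block norm. The block norms are $a\sqrt{(j+1)/j}$ with $j\ge n_0$ along a chain, $K\sqrt{n_1/n_2}$ for a reader, and $K\sqrt{2n_0/n_1}$ for a gate. By \eqref{eq:sizes}, $\|W\|_\T=2\|J\|\le\Lambda$.

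\paragraph{Step 4: decoding.}
Take a $\delta$-solution, and compute each $s_u$ to within $1/100$. Give $u$ the value $1$ if the estimate is at least $0.6$, the value $0$ if it is at most $-0.6$, and $\bot$ otherwise. Thus value $1$ implies $s_u\ge\frac12$, and value $0$ implies $s_u\le-\frac12$.

Suppose the first layer of $u$ has field at least $K/4\ge at$. By \eqref{eq:bin} and \eqref{eq:at}, all its players have $m\ge t$. The next layer then has field at least $at$, and by induction $m\ge t$ along the whole chain. The reader layer has field at least $Kt\ge\delta+1$, so $s_u\ge\tanh1>0.7$ and $u$ has value $1$. Symmetrically, a first-layer field at most $-K/4$ gives value $0$.

If both inputs of a NOR gate are $0$, then $s_u+s_v+\frac34\le-\frac14$ and the output is $1$. If one input is $1$, then $s_u+s_v+\frac34\ge\frac14$ and the output is $0$. In a PURIFY gate, $s_u\ge0$ makes the first output $1$, and $s_u\le0$ makes the second output $0$. If $|s_u|\ge\frac12$, both fields have the sign of $s_u$ and modulus at least $K/4$. Every gate is satisfied, which proves part (ii). \qed

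\section{Proof for symmetric interactions}\label{app:cls}

\paragraph{Membership.}
We use $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS1}. Membership in PPAD was shown above. For PLS, let $\Phi(x)=\sum_ix_i\log x_i-\frac12x^\top Wx-b^\top x$ and $L\ge\|W\|+1$. Let $x^+$ minimize $\sum_iy_i\log y_i-\langle Wx+b,y\rangle+L|y-x|^2$ over $y\in\X$. Then
\[
 \Phi(x^+)\le\Phi(x)-\tfrac L2|x^+-x|^2,\qquad x^+=\sigma\bigl(Wx+b-2L(x^+-x)\bigr).
\]
The second identity gives $|x-F(x)|\le(1+2L)|x^+-x|$. By \eqref{eq:res}, either $Wx+b$ is a $\delta$-solution or the step lowers $\Phi$ by at least $2^{-\mathrm{poly}}$. Rounding the step and the potential to a sufficiently fine grid gives a PLS problem.

\paragraph{Hardness.}
The following problem is CLS-complete \cite{FGHS2}. Given a rational quadratic polynomial $Q$ and $\varepsilon>0$, find $v\in[0,1]^n$ such that $\partial_iQ(v)\le\varepsilon$ whenever $v_i>0$, and $\partial_iQ(v)\ge-\varepsilon$ whenever $v_i<1$.

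Let $A\ge1$ bound the sum of the absolute coefficients of each $\partial_iQ$. Let $\rho$ be a small positive rational. We use $3n$ two-action populations. The first $n$ have states $m_i$, and we put $v=m/\rho$, $s_i^0=v_i$ and $s_i^1=1-v_i$. The others play their first action with probabilities $y_i^0$ and $y_i^1$. Define $J$ and $c$ by requiring the field to be the gradient, in the $3n$ variables $m_i$ and $2y_i^e-1$, of
\[
 U=\tfrac12|m|^2-\rho^3Q(v)-\tfrac12\rho^{-8}\sum_{i,e}(y_i^e-\rho^4s_i^e)^2 .
\]
Then $J$ is symmetric and $\lambda_{\max}(J)\le1+\rho A$. So $\mu(W)\le\Lambda$ for small $\rho$.

Put $\delta=\rho^3$ and $\nu_i^e=\rho^{-8}(y_i^e-\rho^4s_i^e)$. Condition \eqref{eq:bin} becomes
\begin{gather}
 \Bigl|\log\frac{y_i^e}{1-y_i^e}+\nu_i^e\Bigr|\le2\rho^3,\label{eq:c1}\\
 \bigl|\partial_iQ(v)+\rho^{-2}(\artanh m_i-m_i)-\rho\nu_i^0+\rho\nu_i^1\bigr|\le\rho .\label{eq:c2}
\end{gather}
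The numbers $\nu_i^e$ act as multipliers. Dropping indices, we have three facts.
\begin{itemize}
\item $\nu\ge0$. Otherwise $y<\rho^4s\le2\rho^3$, which contradicts \eqref{eq:c1}.
\item If $s\ge\rho$, then $y\ge\rho^5$, so \eqref{eq:c1} gives $\nu\le1+5\log(1/\rho)$.
\item If $s\le-\rho$, then $\nu\ge\rho^{-3}$.
\end{itemize}
If $v_i\le-\rho$, the expression inside the absolute value in \eqref{eq:c2} is at most $A/\rho-\rho^{-2}+1$. This is impossible for small $\rho$. The case $v_i\ge1+\rho$ is symmetric. Hence $|m_i|\le2\rho$, and the $\artanh$ term in \eqref{eq:c2} is $O(\rho)$.

Form $\hat v$ by moving each coordinate that is within $\rho$ of $0$ or $1$ to that endpoint. If $\hat v_i>0$, then $s_i^0\ge\rho$, and \eqref{eq:c2} gives $\partial_iQ(\hat v)\le A\rho+O(\rho\log(1/\rho))$. The case $\hat v_i<1$ is symmetric. A value of $\rho$ with polynomial bit length makes these errors at most $\varepsilon$. \qed

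\section{Proof of undecidability}\label{app:undec}

By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there are fixed $k,D\ge1$ with the following property. From a Turing machine one can compute $p\in\mathbb Z[X_1,\dots,X_k]$, of degree at most $D$, that has a zero in $\mathbb Z^k$ exactly when the machine halts.

We build a polynomial vector field that detects such a zero, and then realize it by a logit system. Throughout, $c$ and $C$ denote positive constants computable from the given data. They do not depend on the parameters $\eta$ and $\kappa$ below.

\subsection{A field that searches for integer zeros}

The state is $v=(w,y)\in\mathbb C^{k+1}\times\mathbb C^{k+1}=\mathbb R^d$, with indices $0,\dots,k$. Put
\[
 r=|w|,\quad s=r^2,\quad u_j=w_j^2/s,\quad \omega_j=\re u_j/s\ \ (j\ge1),\quad \omega_0=p(\omega_1,\dots,\omega_k).
\]
Note that $\sum_j|u_j|=1$. Let $\tilde u_0=0$, and let $\tilde u_j=u_0$ for $j\ge1$. With $q=D+4$ and $n=kq+1$, define
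\[
 \gamma=s^{D+1},\quad \nu_0=\tfrac12,\quad \nu_j=s^{2n+(j+2)q}\ \ (j\ge1),\quad \lambda=s\nu_k=:s^{b},\quad H=\prod_{j=0}^k|y_j/r|^{2n}.
\]
Let $g_0$ be the field
\begin{align*}
 w_j'&=\Bigl[i\nu_j+\nu_k\Bigl(\sum_l|u_l|^2-|u_j|\Bigr)+\lambda H\Bigr]w_j,\\
 y_j'&=-(\gamma+i\omega_j-i\re\tilde u_j)\,y_j+\gamma w_1 .
\end{align*}
In the bracket, the first term sweeps the frequencies and the second balances the amplitudes. Neither changes $r$. The variable $y_j$ resonates when $\omega_j$ is an integer for $j\ge1$, and when $\omega_0=0$ for $j=0$.

For large $K$, the field $g=s^Kg_0$ is an odd polynomial with rational coefficients. Its monomials have degrees at least $K_0=2K+1-2D$ and less than $M=2(K+b+n)+1$. Fix such a $K$, depending only on $k$ and $D$, with $2K_0\ge M+2$.

Fix rationals $a_*,C_0>0$, and let $v^{\circ M}$ be the coordinatewise power in $\mathbb R^d$. For $0<\eta\le1$ and $\kappa\ge0$, call a locally Lipschitz path \emph{admissible} if, almost everywhere,
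\begin{equation}\label{eq:adm}
 \dot v=\eta g(v)-a_*v^{\circ M}-\kappa v+\xi,\qquad |\xi|\le C_0L|v|^2,\qquad L:=|v|^{M-1}+\kappa .
\end{equation}

\begin{lemma}\label{lem:core}
One can compute an arbitrarily small $\rho>0$, and then $\eta_0>0$, such that the following hold for $\eta\le\eta_0$ and all admissible paths in the ball $|v|\le\rho$.
\begin{enumerate}
\item[(a)] The only constant path is $0$.
\item[(b)] If $p$ has no integer zero, then $|v(t)|\le C|v(0)|$ and $v(t)\to0$.
\item[(c)] If $p$ has an integer zero and $\kappa$ is sufficiently small, all paths from some nonempty open set stay at positive distance from $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take $\rho$ small enough for each estimate below.

\emph{Step 1: dissipation.} Let $E=\dot v-\eta g(v)$, so that $|E|\le CL|v|$. If $|w|$ is at least a fixed fraction of $|v|$, then \eqref{eq:adm} gives $\langle E_w,w\rangle\le-cL|w|^2$. The same holds for $y$. Put $B=2\sqrt{k+1}$. The equation for $y$ gives
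\begin{equation}\label{eq:out}
 \frac d{dt}\log|y|\le-\tfrac12\eta s^K\gamma-cL\qquad\text{when }|y|\ge Br,\ y\ne0 .
\end{equation}
On the cone $\mathcal C=\{r>0,\ |y|\le3Br\}$ we use the clock $\eta s^K\,dt$ and denote its derivatives by primes. Put $\ell=L/(\eta s^K)$. On $\mathcal C$,
\begin{equation}\label{eq:rad}
 \lambda H-C\ell\le(\log r)'\le\lambda H-c\ell,\qquad 0\le H\le C,\qquad \ell\ge\lambda s^n/\eta .
\end{equation}
A nonzero constant path lies in $\mathcal C$ by \eqref{eq:out} and has $\ell\le C\lambda$ by \eqref{eq:rad}. Its largest coordinate $w_j$ then has angular velocity at least $\nu_k-C\lambda>0$. This contradiction proves (a).

\emph{Step 2: the steady response.} Define
\[
 Z(\omega,u,\gamma)=\gamma\int_0^\infty\exp\bigl(-(\gamma+i\omega)t+i\im(u-ue^{-it})\bigr)\,dt .
\]
If $u'=iu$ and $\omega,\gamma$ are constant, then $Z'=-(\gamma+i\omega-i\re u)Z+\gamma$. Directly from the integral,
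\[
 |Z|\le1,\qquad|\partial_\omega Z|\le1/\gamma,\qquad|\partial_\gamma Z|\le2/\gamma,\qquad\|D_uZ\|\le2 .
\]
Also $Z(\omega,0,\gamma)=\gamma/(\gamma+i\omega)$. The Bessel expansion $e^{ia\sin\theta}=\sum_l\mathsf J_l(a)e^{il\theta}$ gives
\[
 |Z|=\Bigl|\sum_{l\in\mathbb Z}\mathsf J_l(|u|)\,e^{-il\arg u}\frac{\gamma}{\gamma+i(\omega-l)}\Bigr| .
\]
The power series of $\mathsf J_l$ shows that $\sum_l|\mathsf J_l(a)|\le C$ and $\mathsf J_l(a)\ne0$ for $0<a\le1$. So for $|u|\le1$ and $l\in\mathbb Z$,
\begin{equation}\label{eq:bes}
 |Z|\le\frac{C\gamma}{\dist(\omega,\mathbb Z)},\qquad\text{and}\qquad
 |Z|\ge\tfrac12|\mathsf J_l(|u|)|-C\gamma\quad\text{if }|\omega-l|\le\gamma .
\end{equation}

Put $Y_j=(w_1/r)Z(\omega_j,\tilde u_j,\gamma)$ and $\mathcal D=\sum_j|y_j/r-Y_j|$. Under the rotation of $w_0$ alone, $Y_j$ satisfies the same linear equation as $y_j/r$, with damping $\gamma$. On $\mathcal C$ the remaining velocity of $w$ is at most $C(\nu_1+\ell)r$, and the remaining terms in $(y_j/r)'$ are $O(\lambda+\ell)$. Moreover $|\nabla_w\omega_j|\le Cs^{-D}/r$, so $\|D_wY_j\|\le Cs^{-2D-1}/r$. Therefore, on $\mathcal C$,
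\begin{equation}\label{eq:track}
 \mathcal D'\le-\gamma\mathcal D+Cs^{-2D-1}(\nu_1+\ell),\qquad \mathcal D\le C .
\end{equation}

\emph{Step 3: no integer zero.} Evaluate $p$ at the lattice point nearest to $(\omega_1,\dots,\omega_k)$. Since $|\omega_j|\le1/s$ for $j\ge1$, we get
\[
 1\le|\omega_0|+Cs^{1-D}\max_{j\ge1}\dist(\omega_j,\mathbb Z).
\]
By Step 2, some $|Y_j|$ is at most $Cs$. Hence $H\le Cs^{2n}+C\mathcal D$.

Let $V_1=\log r+\lambda s^{-q}\mathcal D$. By \eqref{eq:rad}, $(\lambda s^{-q})'\le C\lambda$. Combining this with \eqref{eq:rad} and \eqref{eq:track},
\[
 V_1'\le C\lambda s^{2n}+C\lambda\mathcal D-c\ell-\lambda s^{-3}\mathcal D+C\lambda s^{-3q}(\nu_1+\ell).
\]
Here $s^{-3q}\nu_1=s^{2n}$, $\lambda s^{-3q}\le s$ and $\lambda s^{2n}\le s^n\ell$. So $V_1'\le-c\ell/2$, or equivalently $\dot V_1\le-cL/2$.

Let $V_2=\log(|y|/B)$. Define $V=\max\{V_1,V_2\}$ on $\mathcal C$ and $V=V_2$ elsewhere. On $\mathcal C$ we have $0\le V_1-\log r\le\log2$. So $V=V_2$ when $|y|\ge2Br$, and $V=V_2$ implies $|y|\ge Br$. Thus $V$ is locally Lipschitz away from $0$ and equals $\log|v|+O(1)$. With \eqref{eq:out} we get $\dot V\le-c|v|^{M-1}$ almost everywhere. This proves (b).

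\emph{Step 4: a region with one possible exit.} Define $r_1$ by $r_1^{2n}=C_1\eta$. Take $C_1$ so large that \eqref{eq:rad} forces $r'<0$ at $r=r_1$, and $\eta_0$ so small that $(1+B)r_1<\rho$. For $0<r_0<r_1$ and $\kappa\le r_0^{M-1}$, consider
\[
 \mathcal U=\Bigl\{r_0/2<r<r_1,\quad |y|<Br,\quad |u_j|>\tfrac1{2k+2}\text{ for all }j\Bigr\}.
\]
On its closure, $\ell\le C\lambda s^n/\eta\le C\lambda$. Where $|y|=Br$, we have $(\log(|y|/r))'\le-\gamma/2+C\lambda<0$. Where $|u_j|=1/(2k+2)$, the bound $\sum_l|u_l|^2\ge1/(k+1)$ gives $(\log|u_j|)'\ge\nu_k/(k+1)-C\lambda>0$. So a path can leave $\mathcal U$ only through $r=r_0/2$.

\emph{Step 5: an integer zero closes the exit.} Let $p(l_1,\dots,l_k)=0$. Take $r_0$ small, depending on this zero and on $\eta$. Suppose a path in $\mathcal U$ has $r=r_0$. In this step $s,\gamma,\nu_j,\lambda$ denote their values at $r_0$.

Follow the path for clock time $6/\nu_k$. Since $|(\log r)'|\le C\lambda$, the radius and all the rates change by factors $1+O(s)$, and the path stays in $\mathcal U$. After time $1/\nu_k$, \eqref{eq:track} gives $\mathcal D\le Cs$.

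For $j\ge1$, the argument of $u_j$ advances at speed $2\nu_j(1+O(s))$, and $|\omega_j'|\le C\nu_j/s$. In any interval of length $4/\nu_j$, the frequency $\omega_j$ therefore covers $[-c/s,c/s]$ and hits $l_j$. It then stays within $\gamma$ of $l_j$ for a time $t_j=\gamma s^2/\nu_j$. So every interval of length $5/\nu_j$ contains one of length $t_j$ on which $|\omega_j-l_j|\le\gamma$.

For $j\ge2$ we have $t_j=1/(s\nu_{j-1})\ge5/\nu_{j-1}$. We can thus nest these intervals for $j=k,\dots,1$ inside the final $5/\nu_k$ of the window. The result is an interval of length $t_1=s^{n-2}/\nu_k$ on which all $k$ frequencies are within $\gamma$ of their targets. There $\omega_0=O(\gamma)$, with a constant depending on the zero. By Step 2, $H\ge c_*$ on this interval, where $c_*>0$ does not depend on $r_0$. By \eqref{eq:rad}, the change in $\log r$ over the window is at least
\[
 \frac\lambda{\nu_k}\Bigl(\frac{c_*}2s^{n-2}-\frac C\eta s^n\Bigr)>0 .
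\]
So after each visit to $r=r_0$, the path returns to $r>r_0$ before it can reach $r_0/2$. If a path from $\mathcal U\cap\{r>r_0\}$ reached $r_0/2$, its last earlier visit to $r_0$ would contradict this. This proves (c).
\end{proof}

\subsection{Realization with norm close to two}

We may assume $\Lambda\le3$.

\paragraph{Step 1: an approximate identity.}
Write $M=2l+1$. For an integer $Q\ge2$ and $1\le j\le l$, set
\[
 a_j=Q^j,\qquad c_j=\prod_{i\ne j}\frac{a_i^2}{a_i^2-a_j^2},\qquad \phi(t)=\sum_j\frac{c_j}{a_j}\tanh(a_jt).
\]
As $Q\to\infty$, $c_1\to1$ and the other $c_j$ tend to $0$. Fix $Q$ with $S:=\sum_j|c_j|<\Lambda/2$.

Recall that $\tanh t=\sum_{i\ge1}2t/(t^2+\alpha_i)$, where $\alpha_i=\pi^2(i-\frac12)^2$ and $\sum_i2/\alpha_i=1$. The $c_j$ are the Lagrange weights for evaluating at $0$ from the nodes $a_j^2t^2$. The interpolation error for the functions $x\mapsto1/(x+\alpha_i)$ gives
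\begin{equation}\label{eq:phi}
 1-\frac{\phi(t)}t=\sum_i\frac2{\alpha_i}\prod_{j=1}^l\frac{a_j^2t^2}{a_j^2t^2+\alpha_i}.
\end{equation}
So $\phi(t)/t$ lies in $(0,1)$ for $t\ne0$ and decreases in $|t|$. Also $\phi(t)=t-a_*t^M+O(t^{M+2})$ for a rational $a_*>0$.

\paragraph{Step 2: the network.}
All odd Taylor coefficients of $\tanh$ are nonzero rationals. By a Vandermonde argument, each odd power $t^i$ with $i\le M$ is a rational combination of $\tanh t,\dots,\tanh((l+1)t)$ up to $O(t^{M+2})$. By polarization, each monomial is a rational combination of powers of integer linear forms. Hence there is a finite sum
\[
 G(v)=\sum_j\mathbf b_j\tanh\langle\mathbf a_j,v\rangle=g(v)+O(|v|^{M+2}),
\]
with rational vectors $\mathbf b_j$ and with integer vectors $\mathbf a_j$ that depend only on $d$ and $M$. Put $f(v)=\phi(v)+\eta G(v)$, where $\phi$ acts coordinatewise.

Choose a large integer $N_1$ such that all $n_j=N_1|c_j|/a_j^2$ are integers. In each coordinate, split the $j$th term of $\phi$ into $n_j$ equal parts. This writes $f(v)=P\tanh(Av)$ with rational matrices $P$ and $A$. Since $\sum_jn_ja_j^2=N_1S$ and $\sum_jc_j^2/(a_j^2n_j)=S/N_1$,
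\[
 \|A\|^2\le N_1S+\sum_j|\mathbf a_j|^2,\qquad \|P\|^2\le S/N_1+C\eta^2 .
\]
Let $J=AP$. Taking $N_1$ large and then $\eta$ small gives $\|J\|\le\Lambda/2$. The size $N$ of $J$ depends only on $k$, $D$ and $\Lambda$.

\paragraph{Step 3: reduction to $\mathbb R^d$.}
For $\beta<1/2$ the system is a contraction, so let $\beta\in[1/2,1]$. Put $v=\beta Pm$. The two dynamics become
\[
 m^+=\tanh(Av),\quad v^+=\beta f(v),\qquad\text{and}\qquad \dot m=\tanh(Av)-m,\quad \dot v=\beta f(v)-v .
\]
So uniqueness and global stability of the fixed point $0$ pass from $v$ to $m$. If $v$ stays away from $0$, so does $m$. Since $PA=Df(0)=I$, every small $v$ comes from the interior state $m=Av/\beta$. The same identity shows that the eigenvalues of $\beta J$ are $0$ and $\beta$, which gives local exponential stability for $\beta<1$.

\paragraph{Step 4: both dynamics are admissible near $0$.}
Uniformly in $\eta\le1$,
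\[
 f_1(v):=f(v)-v=\eta g(v)-a_*v^{\circ M}+O(|v|^{M+2}),
\]
and $f_1$ vanishes to order $K_0$. After rescaling time by $\beta$, the flow satisfies \eqref{eq:adm} with $\kappa=(1-\beta)/\beta$.

For a Picard step from $v_0$, interpolate by $v(t)=\beta^t(v_0+tf_1(v_0))$ on $[0,1]$. With $\kappa=\log(1/\beta)$ we have $\dot v=-\kappa v+\beta^tf_1(v_0)$. Near $0$, the norms $|v(t)|$ and $|v_0|$ are comparable, and $|v(t)-v_0|\le C(\kappa|v|+|v|^{K_0})$. Hence
\[
 |\beta^tf_1(v_0)-f_1(v(t))|\le C\bigl(\kappa|v|^{K_0}+|v|^{2K_0-1}\bigr)\le CL|v|^2 ,
\]
where we used $2K_0\ge M+2$. So both dynamics satisfy \eqref{eq:adm} with a computable $C_0$ independent of $\eta$ and $\beta$. Take $\rho$ and $\eta_0$ from Lemma~\ref{lem:core}.

\paragraph{Step 5: all trajectories enter the ball.}
By \eqref{eq:phi}, $|\phi(v)|\le|v|$ everywhere, and $|\phi(v)|\le(1-2\theta)|v|$ for $|v|\ge\rho/2$ with a computable $\theta>0$. Also $|G(v)|\le C|v|$. Choose a rational $\eta\le\eta_0$ that is small enough for Step 2 and satisfies $\eta C\le\theta$. Then $|f(v)|\le(1-\theta)|v|$ for $|v|\ge\rho/2$, and $|f(v)|\le2|v|$ everywhere.

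For both dynamics, the ball $|v|\le\rho$ is therefore invariant and every trajectory enters it. The interpolated paths stay in it by convexity. Parts (a), (b) and (c) of Lemma~\ref{lem:core} now give parts (i), (ii) and (iii) of Theorem~\ref{thm:undec}. \qed

\section{Sharpness and comparison}\label{app:sharp}

\paragraph{What is exact.}
The curve $h$ is a worst-case boundary for payoff error in the sup norm. Part (ii) of Theorem~\ref{thm:stab} is unconditional. Part (ii) of Theorem~\ref{thm:main} excludes efficient algorithms provided PPAD is intractable. Its instances have a growing number of populations, and we make no hardness claim for a single simplex of bounded norm.

\paragraph{Error in probabilities.}
The hard instances of Theorem~\ref{thm:main} have bounded absolute row sums. By \eqref{eq:res}, for each $\Lambda>2$ there is a constant $\delta'>0$ such that finding $x$ with $\|x-F(x)\|_\infty\le\delta'$ is PPAD-hard. So the transition at $2$ also holds for this notion of error. We have not determined its optimal constant.

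\paragraph{Scope of the last two theorems.}
Both use self-interaction blocks. Theorem~\ref{thm:cls} uses exponentially small $\delta$ and large negative eigenvalues, which the one-sided condition of \cite{Wang} permits. In Theorem~\ref{thm:undec} the fixed point is degenerate at $\beta=1$. The theorem does not settle whether global stability is decidable at a single temperature where the fixed point is linearly stable.

\end{document}
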